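\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\dom}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\MDI}{MDI}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Blind source separation from a single map\\ for fields in general position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate spatial data usually come as one map on a bounded region. Blind source separation explains the map as a linear mixture of latent fields. Its guarantees usually rest on a probability model for these fields, which is hard to justify when they are non-stationary. We show that in dimension $d\ge2$ this model can be replaced by general position. Let the sources be arbitrary locally square integrable functions, each displaced by its own rigid motion, and let a non-degenerate mixture be observed without noise on a bounded connected open set. We construct an affine equivariant estimator which, for almost all motions, asymptotically removes each source from the estimate of each other source, with two exceptions. Either the first source is everywhere smoother than the second by at least $(d-1)/2$ derivatives, or at small scales both have Gaussian histograms and spatially constant, proportional variances. This is an analogue of the Darmois--Skitovich theorem for a single map. Neither exception can be omitted, whatever the method, and the threshold $(d-1)/2$ cannot be raised. For $n$ well separated locations, under a smoothness bound and a gap condition on the realized variances, joint diagonalization of local contrasts has error of order $n^{-(d-1)/(2d)}$. A matching lower bound holds for two sources on a grid.
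\end{abstract}

\section{Introduction}

Spatial data consist of measurements $x(s)$ taken at locations $s$ of a domain $\dom\subset\R^d$. When $p$ variables are recorded, their joint behavior is traditionally described by cross-covariance functions, for which flexible valid models are difficult to build \cite{GK}. Spatial blind source separation \cite{NOFR,BGNRV} avoids this task. It writes $x(s)=Az(s)+b$ with an invertible matrix $A$ and uncorrelated stationary fields $z_1,\dots,z_p$, which can then be studied one at a time.

Muehlmann, Bachoc and Nordhausen \cite{MBN} dropped stationarity. In their spatial non-stationary source separation (SNSS) model the latent covariance functions are unrestricted. They propose three estimators, characterize when the corresponding population functionals identify $A$, and leave the asymptotic theory open. Behind this question lies a basic difficulty. The functionals are defined through expectations, whereas a survey provides one realization on a bounded region, and nothing in the model ties the two together. As Matheron \cite{Matheron} stressed, what is observed is a single function. One would like to know when that function determines $A$.

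The available large-sample results restrict the law of the sources. For spatial data they assume a growing domain and stationary Gaussian \cite{BGNRV} or sub-Gaussian \cite{ZHY} fields with summable covariances. For non-stationary time series, \cite{BMNV} treats Gaussian sources with a finite range of dependence, and \cite{Bi} gives minimax sample sizes for Gaussian sources sampled in several environments. Further methods for non-stationary fields are developed in \cite{SNT,SNPR}. The classical identifiability theorem, which follows from the Darmois--Skitovich theorem and allows at most one Gaussian source \cite{Comon}, also concerns the law of $x$.

The goal of this paper is to separate sources without assuming a law. We regard them as unrelated when their relative position is generic, meaning that each has been displaced by its own rigid motion and that a null set of motions is excluded. For $d\ge2$ this alone decorrelates their fine details. The main result, Theorem~\ref{thm:main}, states that a non-degenerate mixture observed on a bounded connected open set then determines the sources up to two exceptions. One is a difference in smoothness of at least $(d-1)/2$ at every point. The other is a pair of sources that at small scales are proportional, spatially homogeneous and Gaussian. Spectral diversity, non-stationarity and non-Gaussianity, the three routes of \cite{Cardoso}, thus all have counterparts for deterministic functions. We know of no earlier result of this kind.

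Several ingredients have precedents. Random displacements express independence in \cite{LS}, and generic group elements play a similar role in \cite{Besserve}. Fourier averaging over motions is classical in geometric measure theory \cite{Mattila}. Local differences are used for source separation in \cite{MFN} and for inference from one non-stationary Gaussian field in \cite{AC}. Exponentially weighted covariance matrices appear in \cite{Yeredor}, and state-dependent products of derivatives in \cite{Levin}. The integration by parts that yields Gaussianity is Stein's method, as in \cite{Meckes,NP}.

Section~\ref{sec:model} introduces the model. Section~\ref{sec:method} presents the estimator, the main theorem and its sharpness. Section~\ref{sec:finite} treats finitely many locations, and Section~\ref{sec:conclusion} discusses limitations. All proofs are collected in the appendix.

\section{A blind source separation model for fields in general position}\label{sec:model}

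Throughout, $d\ge2$, $p\ge2$, $\kappa=(d-1)/2$, and $\dom\subset\R^d$ is non-empty, bounded, connected and open. Let $\G$ be the group of rigid motions $gs=Os+q$ with $O\in SO(d)$ and $q\in\R^d$. Its Haar measure $dg=dO\,dq$, where $dO$ has mass one, is left and right invariant.

\begin{defn}[General position model]\label{def:model}
The observed map is
\[
x(s)=Az(s)+b,\qquad z_j(s)=f_j(g_js),\qquad s\in\dom,
\]
where $A$ is an invertible $p\times p$ matrix, $b\in\R^p$, $f_1,\dots,f_p\in L^2_{\rm loc}(\R^d)$ are real functions and $g_1,\dots,g_p\in\G$. All of these are unknown. A statement holds \emph{in general position} if for every $f_1,\dots,f_p$ it holds for almost every $(g_1,\dots,g_p)$ and all $A,b$.
\end{defn}

By Fubini's theorem, the results below hold almost surely when the $f_j$ are random fields with any joint law and the motions are drawn independently of them from a density. If the $f_j$ are independent, strictly stationary and isotropic, the motions do not change their law and can be omitted.

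For a function $y$ on $\dom$, let $y^\circ$ be $y$ minus its average, extended by zero outside $\dom$. We call $x$ \emph{non-degenerate} if $M_0=\int x^\circ x^{\circ\top}ds$ is invertible. The aim is to find $W$ such that $WA$ is monomial, that is, has exactly one non-zero entry in each row and column. The error is measured by the minimum distance index \cite{MDI}, $\MDI(G)=(p-1)^{-1/2}\inf_P\|PG-I\|_F\in[0,1]$, where $P$ runs over the monomial matrices.

To describe the small scales, fix a radial function $\eta$ whose Fourier transform takes values in $[0,1]$, equals $1$ for $|\omega|\le1$, vanishes for $|\omega|\ge2$, and is of Gevrey class $2$. Compactly supported functions of this class have Fourier transforms of size $O(e^{-c\sqrt{|s|}})$. Define $\psi$ by $\hat\psi(\omega)=\hat\eta(\omega/2)-\hat\eta(\omega)$. Put $\psi_k(s)=2^{kd}\psi(2^ks)$, and define $\eta_k$ likewise. The \emph{layer} $\psi_k*y^\circ$ contains the details of $y$ at scale $2^{-k}$. For $k\ge1$ we use a moving window, a tolerance and a very small ridge,
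\[
w_k(s)=(k^3/\pi)^{d/2}e^{-k^3|s|^2},\qquad \eps_k=2^{-\kappa k+\sqrt k},\qquad \tau_k=e^{-k^2}.
\]
The \emph{variance maps} of $z_j$ are
\[
v_{j,k}(t)=\int w_k(s-t)\,(\psi_k*z_j^\circ)(s)^2\,ds .
\]
For non-negative quantities depending on $k$ and on points of $\dom$, write $v\approx v'$ if $|v-v'|=O(\eps_k(v+v')+\tau_k)$ as $k\to\infty$, uniformly on compact subsets of $\dom$. This is an equivalence relation.

\begin{defn}[Small-scale properties]\label{def:small}
The \emph{smoothness} $\alpha_j(t)\in[0,\infty]$ is the supremum of the $\alpha\ge0$ such that $z_j$ belongs to the Sobolev space $H^\alpha$ near $t$. The sources $z_i,z_j$ are \emph{proportional} if $v_{j,k}(t)\approx\lambda v_{i,k}(t)$ for a constant $\lambda>0$. The source $z_j$ is \emph{homogeneous} if $v_{j,k}(t)\approx v_{j,k}(t')$.

Fix $t_0\in\dom$. A homogeneous source $z_j$ is \emph{homogeneous Gaussian} if, for every random location $S$ with a density on $\dom$,
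\[
(\psi_k*z_j^\circ)(S)\big/\sqrt{v_{j,k}(t_0)}\ \longrightarrow\ N(0,1)
\]
in distribution, along every sequence of $k$ for which $v_{j,k}(t_0)/\tau_k\to\infty$.
\end{defn}

These are properties of fixed functions. We use the standard local Littlewood--Paley description of smoothness: $\alpha_j(t)$ is the supremum of the $\alpha$ for which the layers of $z_j$ have $L^2$ norm $O(2^{-\alpha k})$ on some neighborhood of $t$. Equivalently, it is the supremum of the $\alpha$ for which $v_{j,k}=O(4^{-\alpha k})$ uniformly near $t$. In particular, a homogeneous source has constant smoothness.

\section{An unmixing method for a single map}\label{sec:method}

\subsection{Joint diagonalization over all scales}

Let $y=\psi_k*x^\circ$ and $Y=(-\Delta)^{-1}y$, which is well defined because $\hat\psi$ vanishes near zero. We use the $p\times p$ matrices with entries
\begin{align*}
(M_{k,t})_{lm}&=\int w_k(s-t)\,y_l(s)y_m(s)\,ds,\\
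(N_{k,t,a})_{lm}&=\int w_k(s-t)\,e^{\ii a^\top y(s)}\,\nabla y_l(s)\cdot\nabla Y_m(s)\,ds .
\end{align*}
The first is a local covariance matrix of a layer. The second responds to non-Gaussianity. The center $t$ runs over $\T_k=\{t:\operatorname{dist}(t,\dom^c)\ge k^{-1/4}\}$. A vector $a\in\R^p$ is \emph{admissible} at $(k,t)$ if
\[
a^\top(M_{k,t'}+\tau_kM_0)\,a\le k\quad\text{whenever }|t'-t|\le k^{-1/3}.
\]
With $r_l=(WM_{k,t}W^\top)_{ll}+\tau_k$, put
\[
D_k(W)=\sup\frac{\eps_k^{-1}|(WM_{k,t}W^\top)_{lm}|+k\,|(WN_{k,t,a}W^\top)_{lm}|}{\sqrt{r_lr_m}}.
\]
The supremum is over $l\ne m$, $t\in\T_k$ and admissible $a$, and is zero if $\T_k$ is empty.

\begin{defn}[Multiscale unmixing functional]\label{def:est}
For non-degenerate $x$ and $K\ge1$, $\hat W_K$ is any minimizer of
\[
\frac1{\det(WM_0W^\top)}+\max_{k\le K}D_k(W)
\]
among the invertible $W$ for which $WM_0W^\top$ has unit diagonal.
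\end{defn}

A minimizer exists because the criterion is lower semicontinuous with compact sublevel sets. Replacing $x$ by $Bx+c$ with $B$ invertible multiplies the set of minimizers by $B^{-1}$ on the right, so the functional is affine equivariant. No partition of the domain has to be chosen. The next result replaces the assumption that the sources are uncorrelated.

\begin{prop}\label{prop:decor}
In general position, if $x$ is non-degenerate then $\sup_kD_k(A^{-1})<\infty$.
\end{prop}

\subsection{Identifiability and consistency}

The entry $(\hat W_KA)_{ij}$ is the amount of source $j$ that remains in the estimate of source $i$.

\begin{thm}\label{thm:main}
In general position the following holds whenever $x$ is non-degenerate. The matrices $G_K=\hat W_KA$ stay in a compact set of invertible matrices, and their rows can be ordered so that for all $i\ne j$:
\begin{description}
\item[(1)] $(G_K)_{ij}\to0$ as $K\to\infty$, unless
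\begin{description}
\item[(a)] $\alpha_j(t)\ge\alpha_i(t)+(d-1)/2$ for every $t\in\dom$, or
\item[(b)] $z_i$ and $z_j$ are proportional and both are homogeneous Gaussian.
\end{description}
\item[(2)] There is a finite $C$, depending on the sources and the motions, such that
\[
|(G_K)_{ij}|\;\Biggl|\sqrt{\frac{v_{j,k}(t)}{v_{i,k}(t)}}-\sqrt{\frac{v_{j,k}(t')}{v_{i,k}(t')}}\Biggr|\le C\eps_k
\]
for all $k\le K$ and all $t,t'\in\T_k$ at which the four variances are at least $\tau_k$.
\end{description}
\end{thm}

Part (1) gives a direct counterpart of the identifiability theorem in \cite{Comon}.

\begin{cor}
In general position, $\MDI(\hat W_KA)\to0$ provided that $x$ is non-degenerate, no pair of sources satisfies (a), and at most one source is homogeneous Gaussian.
\end{cor}

One point at which $\alpha_i$ and $\alpha_j$ are finite and differ by less than $\kappa$ rules out (a) in both orders. On the other hand, (a) always holds when $z_j$ is infinitely differentiable on $\dom$. Part (2) gives the rate $2^{-\kappa K+\sqrt K}$ when the difference of square roots stays bounded away from zero at $k=K$. The theorem requires no stationarity, mixing or moment condition, and no regularity of the variance maps.

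\subsection{Necessity of the exceptions}

Let $p=2$, and let $W(\cdot)$ be any Borel map from $L^2(\dom;\R^2)$ to the $2\times2$ matrices. We say that it \emph{fails} for $f_1,f_2$ if, for some $A$ and a set of motions of positive measure, $x=Az$ is non-degenerate and $W(x)A$ is not monomial.

\begin{prop}\label{prop:sharp}
Every such map fails
\begin{description}
\item[(1)] for some sources with $\alpha_1\equiv1$ and $\alpha_2\equiv1+\beta$, for any given $\beta>(d-1)/2$;
\item[(2)] for some sources with $\alpha_1\equiv\alpha_2\equiv1$.
\end{description}
\end{prop}

The sources in (1) are not proportional, so the threshold in (a) cannot be raised. Those in (2) do not satisfy (a), so (b) cannot be omitted.

A null set of motions must also be excluded. Let $z_1,z_2$ be the indicators of two disjoint closed balls in $\dom$, and let $B$ be invertible with no zero entry. Neither $z$ nor $Bz$ has a pair satisfying (a) or (b), yet $(A,z)$ and $(AB^{-1},Bz)$ produce the same map.

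\section{Finitely many sample locations}\label{sec:finite}

The exponent $\kappa$ also governs estimation from finite data, where the SNSS.jd estimator of \cite{MBN} can be used after differencing. Let $\dom=(0,1)^d$ and $h=n^{-1/d}$. Fix $L\ge1$, numbers $\nu_1,\dots,\nu_p\ge0$ and an integer $m>\max_j\nu_j+\kappa/2$. We assume the following.

\begin{description}
\item[(Design)] The locations $s_1,\dots,s_n\in\dom$ are at least $h/L$ apart. Each carries a contrast $\ell_r(y)=\sum_{r'}c_{rr'}y(s_{r'})$ that uses only locations within $Lh$ of $s_r$, satisfies $\sum_{r'}|c_{rr'}|\le L$, and vanishes on polynomials of degree less than $m$. The domain is partitioned into sub-domains $\dom_l$ with at least $n/L$ locations each.
\item[(Sources)] $z_j(s)=\sigma_j(s)\,y_j(\Phi_j(s))$. The deterministic maps $\sigma_j:\dom\to\R$ and $\Phi_j:\dom\to\R^d$ have $C^m$ norm at most $L$, and $|\Phi_j(s)-\Phi_j(t)|\ge|s-t|/L$. The $y_j$ are independent. Each is either a centered weakly stationary isotropic field with spectral measure $\mu_j$, or $f_j\circ g_j$, where $f_j\in L^2(\R^d)$, $g_j$ has a density bounded by $L$, and $d\mu_j=(2\pi)^{-d}|\hat f_j|^2d\omega$. In both cases $\mu_j\{|\omega|\ge R\}\le L(1+R)^{-2\nu_j}$ for all $R\ge0$.
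\end{description}

The first option covers smoothly modulated and deformed fields \cite{SG}, Gaussian or not, with no random motion. The sources may share their modulation and deformation.

Let $\hat M_l$ and $\hat M$ be the averages of $\ell_r(x)\ell_r(x)^\top$ over the locations in $\dom_l$ and in $\dom$. The estimator is $\hat W=U\hat M^{-1/2}$, where the orthogonal matrix $U$ maximizes $\sum_l\|\diag(U\hat M^{-1/2}\hat M_l\hat M^{-1/2}U^\top)\|_F^2$. Put $\hat W=I$ if $\hat M$ is singular.

Let $a_{lj}$ and $a_j$ be the corresponding averages of $h^{-2\nu_j}\ell_r(z_j)^2$, and let $\mathcal E$ be the event
\[
1/L\le a_j\le L\ \text{ for all }j,\qquad \max_l|a_{li}/a_i-a_{lj}/a_j|\ge1/L\ \text{ for all }i\ne j .
\]
This is a quantitative form of the condition in \cite[Proposition~2]{MBN}, with realized variances in place of expected ones. The matrix $H_n=\diag(h^{\nu_1},\dots,h^{\nu_p})$ fixes the scales of the sources. It can be dropped below if the $\nu_j$ are equal.

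\begin{thm}\label{thm:rate}
\begin{description}
\item[(1)] Under (Design) and (Sources),
\[
\E\bigl[\MDI(\hat WAH_n)^2\,1_{\mathcal E}\bigr]\le Cn^{-(d-1)/d},
\]
where $C$ depends only on $d,p,m,L$ and the $\nu_j$.
\item[(2)] Let $p=2$ and $\nu_1=\nu_2$. Take the regular grid of mesh $h$ and $m$-th differences along the first axis, set to zero where they would leave $\dom$. There are $L$, a partition and $c>0$ such that, for all large $n$ and every estimator $\tilde W$, some $A$ and some sources satisfying (Sources) give $\E[\MDI(\tilde WA)^2\,1_{\mathcal E}]\ge cn^{-(d-1)/d}$.
\end{description}
\end{thm}

In the plane the worst-case error is therefore of order $n^{-1/4}$, as opposed to the root-$n$ rate under the stronger distributional assumptions of \cite{BGNRV}. The lower bound uses random waves of wavelength of order $h$, which have only about $h^{-(d-1)}$ effective degrees of freedom on the domain.

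\section{Conclusion}\label{sec:conclusion}

For $d\ge2$ and sources in general position, one noise-free non-degenerate map on a bounded domain determines the mixing matrix up to order and scale, unless some pair of sources falls under one of two exceptions. The exponent $(d-1)/2$ gives both the admissible difference in smoothness and the worst-case rate of Section~\ref{sec:finite}.

The results have limitations. Sources with common discontinuities, such as the shared cluster boundaries in the simulations of \cite{MBN}, are aligned in a way that general position does not cover. The functional of Definition~\ref{def:est} is designed for the proof, and no numerical experiments are reported. Open questions include measurement noise, a smoothness gap of exactly $(d-1)/2$, and displacement by translations alone, which is the natural setting for time series.

\section*{Appendix}

\subsection*{Preliminaries}

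In the proofs of Proposition~\ref{prop:decor} and Theorem~\ref{thm:main} we take $A=I$ and $b=0$, by equivariance. It suffices to consider motions in a fixed compact set $\Gamma\subset\G$. We may then truncate the $f_j$ and assume $f_j\in L^2(\R^d)$. Constants do not depend on $k,K,t,a$. Write $\|\cdot\|$ for the $L^2(\R^d)$ norm, and put
\[
\|F\|_{k,t}^2=\int w_k(s-t)|F(s)|^2ds,\qquad \tilde v_j=v_{j,k}(t)+\tau_k,\qquad \T_k'=\{t:\operatorname{dist}(t,\dom^c)\ge k^{-1/4}/2\}.
\]
A quantity is \emph{negligible} if it is $O(\tau_k^r)$ for every $r$.

The window $w_k$ is negligible outside the ball of radius $k^{-1/3}/4$. On bounded sets it changes by a bounded factor over distances $O(k^{-3})$. If $|\theta(s)|\le Ce^{-c\sqrt{|s|}}$ and $k/2-1\le k'\le k$, then $\theta_{k'}=2^{k'd}\theta(2^{k'}\cdot)$ has negligible $L^1$ and $L^2$ norms outside the ball of radius $k^{-3}$. Minkowski's inequality therefore gives
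\begin{equation}\label{eq:local}
\|\theta_{k'}*F\|_{k,t}\le C\|F\|_{k,t}+C\tau_k\|F\| .
\end{equation}

Put $u_j=\psi_k*(f_j\circ g_j)=(\psi_k*f_j)\circ g_j$ and $U_j=(-\Delta)^{-1}u_j$. The function $f_j\circ g_j-z_j^\circ$ is constant on $\dom$, and the filters annihilate constants. Hence $u-y$, $\nabla(u-y)$ and $\nabla(U-Y)$ are pointwise negligible within distance $k^{-1/4}/4$ of $\T_k'$. Admissible vectors satisfy $|a|\le C\sqrt{k/\tau_k}$. So for $t\in\T_k'$, replacing $(y,Y)$ by $(u,U)$ changes $M_{k,t}$ and $N_{k,t,a}$ negligibly, and we do so without further comment. Both $2^{-k}\nabla u_j$ and $2^k\nabla U_j$ are convolutions of $u_j$ with kernels as in \eqref{eq:local}. Thus
\begin{equation}\label{eq:bern}
\|u_j\|_{k,t}+2^{-k}\|\nabla u_j\|_{k,t}+2^k\|\nabla U_j\|_{k,t}\le C\tilde v_j^{1/2},\qquad t\in\T_k' .
\end{equation}

The first assertion of the next lemma is the classical trace inequality \cite[Section~7.1]{Hormander}.

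\begin{lem}\label{lem:trace}
Let $F\in L^2$ be supported in a ball of radius $L$. The mean of $|\hat F|^2$ over the sphere $|\omega|=R$ is at most $C_LR^{-2\kappa}\|F\|^2$. If moreover $V\in L^2$ and $\hat V=0$ for $|\omega|<R$, then
\[
\int_\G\Bigl|\int(F\circ g)V\Bigr|^2dg\le C_LR^{-2\kappa}\|F\|^2\|V\|^2 .
\]
\end{lem}

\begin{proof}
The part of the sphere where $|\omega_l|\ge R/\sqrt d$ consists of two graphs over the other coordinates $\omega'$, with surface element at most $\sqrt d\,d\omega'$. If $\tilde F$ is the Fourier transform in those coordinates, then $|\hat F(\omega)|^2\le2L\int|\tilde F(\omega',s_l)|^2ds_l$. Integrate over $\omega'$, sum over $l$ and divide by the area of the sphere. For the second assertion, Plancherel's theorem in the translation variable turns the left side into $(2\pi)^{-d}\iint|\hat F(O\omega)|^2dO\,|\hat V(-\omega)|^2d\omega$.
\end{proof}

The local energy of a source can vary enormously with its position, so we need a version normalized by the realized energy. Let $Q$ run over the $O(k^{3d})$ cubes of the lattice of mesh $k^{-3}$ that meet $\dom$.

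\begin{lem}\label{lem:window}
Fix $l$. For each $k$ consider polynomially many (in $k$) pairs $(F,V)$ of complex functions with uniformly bounded $L^2$ norms. Here $F$ does not depend on the motions, and $V$ may depend measurably on the $g_m$ with $m\ne l$. Put $\Pi=(\|F\circ g_l\|_{k,t}+\tau_k)(\|V\|_{k,t}+\tau_k)$. For almost all motions there is $C$ such that the following holds for all $k$, all pairs and all $t\in\T'_k$.
\begin{description}
\item[(i)] If each $\hat F$ vanishes for $|\omega|<2^{k'}$, where $k'=k'(k)\in[k/2,k]$, then
\[
\Bigl|\int w_k(s-t)(F\circ g_l)V\,ds\Bigr|\le C2^{-\kappa k'+\sqrt k}\,\Pi .
\]
\item[(ii)] If there is one pair for each $k$, then for every $\zeta$ supported in $\dom$,
\[
\int w_k(s-t)\,|\zeta\,(F\circ g_l)V|\,ds\le Ck^{3d+1}\max_Q\|\zeta\|_{L^2(Q)}\,\Pi .
\]
\end{description}
\end{lem}

\begin{proof}
Fix the other motions and a cube $Q$ with center $c_Q$. Let $B_r$ be the ball around $c_Q$ of radius $(\sqrt d+r)k^{-3}$, and let $\mathcal U$ be the set of motions that move $c_Q$ by at most $k^{-3}$. Its measure is a constant times $k^{-3d}$, and $\gamma B_1\subset B_2\subset\gamma B_3$ for $\gamma\in\mathcal U$. For $\Psi\ge0$, right invariance gives
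\begin{equation}\label{eq:avg}
\int_\Gamma\Psi\,dg\le\frac1{|\mathcal U|}\int_{\Gamma\mathcal U^{-1}}\int_{\mathcal U}\Psi(g\gamma)\,d\gamma\,dg\le Ck^{3d}\sup_g\int_{\mathcal U}\Psi(g\gamma)\,d\gamma .
\end{equation}
Put $\delta_Q(g)=\|F\circ g\|_{L^2(B_3)}+\tau_k^2$. Given $g$, put $F'=(F\circ g)1_{B_2}$. For $\gamma\in\mathcal U$ we have $\delta_Q(g\gamma)\ge\|F'\|+\tau_k^2$, and $F\circ g\gamma=F'\circ\gamma$ on $B_1$. The balls $B_3$ have bounded overlap and the window varies by a bounded factor on each. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sum}
\sum_Qw_k(c_Q-t)\,\delta_Q(g_l)\|V\|_{L^2(Q)}\le C\Pi .
\end{equation}

(i) For $V_0\in L^2(Q)$ let $V_1=V_0-\eta_{k'-1}*V_0$. Its Fourier transform vanishes for $|\omega|<2^{k'-1}$, its norm is at most $\|V_0\|$, and its norm outside $B_1$ is a negligible multiple of $\|V_0\|$. Since $\eta_{k'-1}*F=0$,
\[
\int(F\circ g\gamma)V_0=\int(F\circ g\gamma)V_1=\int(F'\circ\gamma)V_1+O(\tau_k^3\|V_0\|).
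\]
Lemma~\ref{lem:trace} and \eqref{eq:avg} yield
\begin{equation}\label{eq:cube}
\int_\Gamma\delta_Q(g)^{-2}\Bigl|\int(F\circ g)V_0\Bigr|^2dg\le Ck^{3d}4^{-\kappa k'}\|V_0\|^2 .
\end{equation}
To treat all $t$ at once, expand the window over multi-indices $\iota$:
\[
w_k(s-t)=w_k(c_Q-t)\sum_\iota\frac{(2(t-c_Q))^\iota}{\iota!}\,\pi_\iota(s),\qquad \pi_\iota(s)=e^{-k^3|s-c_Q|^2}(k^3(s-c_Q))^\iota .
\]
Here $|\pi_\iota|\le1$ on $Q$, and $2|t-c_Q|\le C_0$ for a constant $C_0$. With the convention $0/0=0$, let
\[
X_k=\sum_{(F,V)}\sum_Q\sum_\iota\frac{C_0^{|\iota|}}{\iota!}\,\frac{|\int_Q(F\circ g_l)\pi_\iota V|}{\delta_Q(g_l)\|V\|_{L^2(Q)}} .
\]
By \eqref{eq:cube}, the norm of $X_k$ in $L^2(\Gamma^p)$ is at most $2^{-\kappa k'}$ times a polynomial in $k$. So $\sum_k4^{\kappa k'-\sqrt k}X_k^2<\infty$ almost everywhere. By \eqref{eq:sum}, the cubes contribute at most $CX_k\Pi$ to the integral in (i). Outside the cubes the window is negligible.

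(ii) We have $\int_{\mathcal U}\int_Q|(F'\circ\gamma)V|^2\,ds\,d\gamma\le\|F'\|^2\|V\|^2_{L^2(Q)}$. By \eqref{eq:avg}, the quantity
\[
\sum_Q\frac{\|(F\circ g_l)V\|_{L^2(Q)}^2}{\delta_Q(g_l)^2\|V\|_{L^2(Q)}^2}
\]
has integral $O(k^{6d})$ over $\Gamma^p$, so it is $O(k^{6d+2})$ almost everywhere. Apply the Cauchy--Schwarz inequality on each cube and then \eqref{eq:sum}.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:decor}}

Each $D_k(I)$ is finite, so we may take $k$ large. Let $l\ne m$. Lemma~\ref{lem:window}(i) with $F=\psi_k*f_l$, $V=u_m$ and $k'=k$ gives
\begin{equation}\label{eq:M}
|(M_{k,t})_{lm}|\le C\eps_k\sqrt{\tilde v_l\tilde v_m},\qquad t\in\T_k' .
\end{equation}

For $N_{k,t,a}$, choose a set $\mathcal D_k\subset\R\setminus\{0\}$ of polynomial size such that every real $c$ with $|c|\le1/\tau_k$ lies within $k^{-3d-3}(1+|c|)$ of it. First let $a'\in\mathcal D_k^p$. Put
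\[
H=\frac{\exp(\ii a_l'\,\psi_k*f_l)-1}{\ii a_l'},\qquad V=2^k\nabla U_m\prod_{r\ne l}e^{\ii a_r'u_r}.
\]
Then $V$ does not depend on $g_l$. Also $|H\circ g_l|\le|u_l|$, $|\nabla(H\circ g_l)|=|\nabla u_l|$, and
\[
(N_{k,t,a'})_{lm}=\int w_k(s-t)\,2^{-k}\nabla(H\circ g_l)\cdot V\,ds .
\]
Let $k'=\lceil k/2\rceil$ and split $H=\eta_{k'}*H+H'$. By \eqref{eq:local} with $\theta=\nabla\eta$ and by \eqref{eq:bern}, the first part contributes at most $C2^{k'-k}\sqrt{\tilde v_l\tilde v_m}$. For the second, $\nabla(H'\circ g_l)$ is a rotation of $(\nabla H')\circ g_l$, so we apply Lemma~\ref{lem:window}(i) to the components of $2^{-k}\nabla H'$ and of $V$. By \eqref{eq:local} and \eqref{eq:bern}, $\Pi\le C\sqrt{\tilde v_l\tilde v_m}$. As $\kappa k'\ge k/4$, we obtain $|(N_{k,t,a'})_{lm}|\le C2^{-k/5}\sqrt{\tilde v_l\tilde v_m}$.

Now let $a$ be admissible at $t\in\T_k$. If $|t'-t|\le k^{-1/3}$, then $t'\in\T_k'$, and \eqref{eq:M} shows that $M_{k,t'}+\tau_kM_0\succeq c\diag(\tilde v_r(t'))$. Hence $a_r^2\,\tilde v_r(t')\le Ck$ for every $r$. Choose $a'\in\mathcal D_k^p$ approximating $a$ coordinatewise. Let $\zeta$ equal $e^{\ii a^\top u}-e^{\ii a'^\top u}$ on the ball of radius $k^{-1/3}/2$ around $t$, and zero elsewhere. For a cube meeting this ball, $\|u_r\|_{L^2(Q)}^2\le C\min(1,\tilde v_r(c_Q))$. Therefore $\|\zeta\|_{L^2(Q)}\le Ck^{-3d-3}\sqrt k$. Lemma~\ref{lem:window}(ii) with $F=2^{-k}|\nabla\psi_k*f_l|$ and $V=2^k|\nabla U_m|$ gives
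\[
|(N_{k,t,a}-N_{k,t,a'})_{lm}|\le Ck^{-1}\sqrt{\tilde v_l\tilde v_m},
\]
since the window is negligible outside the ball. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

We need an algebraic lemma whose constant does not depend on the sizes of the variances.

\begin{lem}\label{lem:alg}
Let $G$ range over a compact set of invertible real matrices. The rows of $G$ can be ordered, and uniformly bounded real numbers $\mu_{ij}$ chosen, both depending only on $G$, so that the following holds. Let $M\succeq0$ and $\tau>0$, and put $\tilde v_l=M_{ll}+\tau$ and $r_l=(GMG^\top)_{ll}+\tau$. Call a complex matrix $X$ $\eps$-diagonal if
\[
|X_{lm}|\le\eps\sqrt{\tilde v_l\tilde v_m}\quad\text{and}\quad|(GXG^\top)_{lm}|\le\eps\sqrt{r_lr_m}\qquad(l\ne m).
\]
If $M$ is $1/(2p)$-diagonal and $X$ is $\eps$-diagonal, then $|G_{ij}X_{jj}-\mu_{ij}X_{ii}|\le C\eps\sqrt{\tilde v_i\tilde v_j}$, where $C$ depends only on the compact set.
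\end{lem}

\begin{proof}
Let $H=G^{-\top}$. By the Leibniz formula for $\det H$, we can order the rows so that $|H_{ii}|\ge c$ for all $i$. In the Loewner order, $M+\tau I$ is comparable to $\diag(\tilde v_l)$, the matrix $GMG^\top+\tau I$ is comparable to $\diag(r_l)$, and $GG^\top$ is comparable to $I$. Hence $G\diag(\tilde v_l)G^\top\preceq C\diag(r_l)$ and $H^\top\diag(r_l)H\preceq C\diag(\tilde v_l)$. The diagonal entries give
\begin{equation}\label{eq:comp}
G_{il}^2\tilde v_l\le Cr_i,\qquad H_{lj}^2r_l\le C\tilde v_j,\qquad\text{and so}\quad r_i\le C\tilde v_i .
\end{equation}
With $X'=GXG^\top$, the $(i,j)$ entry of $GX=X'H$ and \eqref{eq:comp} yield
\[
|G_{ij}X_{jj}-H_{ij}X'_{ii}|\le C\eps\sqrt{r_i\tilde v_j}.
\]
Eliminate $X'_{ii}$ by means of the case $j=i$ multiplied by $H_{ij}/H_{ii}$, and use \eqref{eq:comp} again. This proves the claim with $\mu_{ij}=H_{ij}G_{ii}/H_{ii}$.
\end{proof}

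\paragraph{Step 1: reduction to proportional pairs.}
By Proposition~\ref{prop:decor}, the criterion at the normalized identity matrix is bounded in $K$. So the $G_K$ stay in a compact set of invertible matrices, and $D_k(G_K)\le C$ for $k\le K$. For some $k_0$ and all $k_0\le k\le K$, $t\in\T_k$ and admissible $a$, Lemma~\ref{lem:alg} gives
\begin{equation}\label{eq:key}
\begin{split}
|(G_K)_{ij}v_j-\mu_{ij}v_i|&\le C\eps_k\sqrt{\tilde v_i\tilde v_j},\\
|(G_K)_{ij}N_{jj}-\mu_{ij}N_{ii}|&\le Ck^{-1}\sqrt{\tilde v_i\tilde v_j},
\end{split}
\end{equation}
where $v_j=v_{j,k}(t)$, $N=N_{k,t,a}$, and $\mu_{ij}$ does not depend on $k,t,a$. If $v_i,v_j\ge\tau_k$ and $R=\sqrt{v_j/v_i}$, the first line gives $|(G_K)_{ij}R^2-\mu_{ij}|\le2C\eps_kR$. Subtracting the same relation at $t'$ and dividing by $R+R'$ proves part (2). The finitely many $k<k_0$ are absorbed into $C$.

Suppose that $(G_K)_{ij}\not\to0$. Pass to a subsequence along which $(G_K)_{ij}$ has a non-zero limit and $\mu_{ij}$ converges. Then \eqref{eq:key} holds for all $k\ge k_0$ with $((G_K)_{ij},\mu_{ij})$ replaced by $(1,\lambda)$ for some real $\lambda$.

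If $\lambda\le0$, then $v_j\le C\eps_k\sqrt{\tilde v_i\tilde v_j}$, and hence $v_j\le C(\eps_k^2v_i+\tau_k)$. The description of smoothness after Definition~\ref{def:small} gives (a).

If $\lambda>0$, then $\tilde v_i$ and $\tilde v_j$ are comparable for large $k$, and the two sources are proportional. More precisely, for some integer $L$ we have $1/L\le\lambda\le L$ and
\begin{equation}\label{eq:prop}
|v_j-\lambda v_i|\le L\eps_k\tilde v_j,\qquad|N_{jj}-\lambda N_{ii}|\le Lk^{-1}\tilde v_j
\end{equation}
for all $k\ge L$, $t\in\T_k$ and admissible multiples $a$ of the basis vector $e_j$. This condition involves only $(g_i,g_j)$. By continuity, the pairs that satisfy it for some $\lambda\in[1/L,L]$ form a closed set $\Xi_L\subset\Gamma^2$. By Fubini's theorem, for almost every point of $\Xi_L$ the section
\[
\Gamma'=\{g:(g,g_j)\in\Xi_L\}
\]
has positive measure. Discard the remaining null sets for all $L,i,j$. It now suffices to prove that $|\Gamma'|>0$ forces $z_j$ to be homogeneous Gaussian, since the same argument applies with $i$ and $j$ exchanged. From now on $g_j$ is fixed, $g_i=g$ varies in $\Gamma'$, and $\lambda(g)$ is a corresponding constant.

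\paragraph{Step 2: homogeneity.}
The window is radial, so \eqref{eq:prop} gives
\[
v_{j,k}(t)\approx\lambda(g)\,\|\psi_k*f_i\|_{k,gt}^2,
\]
uniformly in $g\in\Gamma'$. By the Steinhaus--Weil theorem \cite{Stromberg}, a set $\Gamma'$ of positive Haar measure has the property that $\Gamma'^{-1}\Gamma'$ contains a neighborhood $\mathcal V$ of the identity. For $\gamma=g'^{-1}g\in\mathcal V$ we have $g'\gamma t=gt$. Hence
\begin{equation}\label{eq:inv}
v_{j,k}(\gamma t)\approx c_\gamma v_{j,k}(t),\qquad c_\gamma=\lambda(g')/\lambda(g)\in[L^{-2},L^2],
\end{equation}
uniformly in $\gamma\in\mathcal V$ and in $t$ such that $t$ and $\gamma t$ lie in a given compact subset of $\dom$.

Small translations show that the set of $t$ with $v_{j,k}(t)=O(\tau_k)$ is open and closed in $\dom$, with locally uniform constants. If it is all of $\dom$, then $z_j$ is trivially homogeneous Gaussian. Otherwise it is empty. In that case \eqref{eq:inv} forces $c_\gamma=1$ whenever $\gamma$ has a fixed point in $\dom$.

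Let the ball of radius $2r$ around $t$ lie in $\dom$, and let $t'\neq t$ be close to $t$. Choose a point on their perpendicular bisector at distance $r$ from the midpoint. A rotation about this point, by an angle of at most $|t-t'|/r$, maps $t$ to $t'$. It belongs to $\mathcal V$ when $|t-t'|$ is small. So $v_{j,k}(t')\approx v_{j,k}(t)$ uniformly for $t'$ near $t$. Since $\dom$ is connected, $z_j$ is homogeneous.

\paragraph{Step 3: Gaussianity.}
Let $k\to\infty$ along a sequence on which $\sigma^2=v_{j,k}(t_0)$ satisfies $\sigma^2/\tau_k\to\infty$. Then $v_j/\sigma^2\to1$ and $\lambda(g)v_i/\sigma^2\to1$, locally uniformly in $t$ and uniformly in $g\in\Gamma'$. In particular, $\lambda(g)$ is measurable. Put
\[
Z=u_j/\sigma,\qquad E=\nabla u_j\cdot\nabla U_j/\sigma^2,\qquad E_g=\lambda(g)\,\nabla u_i\cdot\nabla U_i/\sigma^2 .
\]
By \eqref{eq:bern}, the functions $Z^2$, $u_i^2/\sigma^2$, $E$ and $E_g$ are bounded in $L^1_{\rm loc}(\dom)$. For $\chi\in C_c^\infty(\dom)$, the difference $\chi*w_k-\chi$ tends to zero uniformly and is negligible outside a compact subset of $\dom$. Integrating over $t$ against $\chi$ therefore turns our statements about windows into convergence in the sense of distributions. For fixed $\theta\in\R$, the vector $a=\theta e_j/\sigma$ is eventually admissible on the support of $\chi$. Using \eqref{eq:prop}, we find in the sense of distributions, uniformly in $g$,
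\begin{equation}\label{eq:weak}
e^{\ii\theta Z}(E-E_g)\to0,\qquad E_g\to1 .
\end{equation}
For the second limit, note that $\nabla u_i\cdot\nabla U_i=u_i^2+\operatorname{div}(u_i\nabla U_i)$ and that $u_i\nabla U_i/\sigma^2=O(2^{-k})$ in $L^1_{\rm loc}(\dom)$.

Averaging over $g$ makes the second convergence strong. Fix a probability density $\chi\in C_c^\infty(\dom)$, a compact neighborhood $\mathcal K$ of its support, and a compact neighborhood $\mathcal K'\subset\dom$ of $\mathcal K$. Replace $\Gamma'$ by a subset of positive measure and small diameter, so that $g\mathcal K\subset g_0\mathcal K'$ for all $g\in\Gamma'$ and some $g_0\in\Gamma'$. On $\mathcal K$, the average of $E_g$ over $\Gamma'$ equals
\[
\bar E(s)=\int_\G\Lambda_k(gs)\rho(g)\,dg,\qquad\rho=\frac{\lambda1_{\Gamma'}}{|\Gamma'|},\qquad\Lambda_k=\frac{(E_{g_0}1_{\mathcal K'})\circ g_0^{-1}}{\lambda(g_0)} .
\]
The $\Lambda_k$ are bounded in $L^1(\R^d)$ and have a common compact support. If $T_q$ is the translation by $q$, then
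\[
\|\bar E(\cdot+q)-\bar E\|_{L^1}\le\|\Lambda_k\|_{L^1}\int_\G|\rho(gT_{-q})-\rho(g)|\,dg,
\]
which tends to zero as $q\to0$, uniformly in $k$. By the Kolmogorov--Riesz theorem the functions $\bar E$ are relatively compact in $L^1$. With \eqref{eq:weak}, this gives $\bar E\to1$ in $L^1$ on the support of $\chi$.

Let $\phi_k(\theta)=\int\chi e^{\ii\theta Z}$. Averaging the first limit in \eqref{eq:weak} over $g$ now gives $\int\chi e^{\ii\theta Z}E=\phi_k(\theta)+o(1)$. On the other hand, integration by parts and \eqref{eq:bern} give
\[
\ii\theta\int\chi e^{\ii\theta Z}E=\int\chi\,\nabla e^{\ii\theta Z}\cdot\nabla U_j/\sigma=\int\chi Ze^{\ii\theta Z}+O(2^{-k})=-\ii\phi_k'(\theta)+O(2^{-k}).
\]
Thus $\phi_k'(\theta)+\theta\phi_k(\theta)\to0$ for every $\theta$. The $\phi_k'$ are uniformly bounded and $\phi_k(0)=1$. Integrating $(e^{\theta^2/2}\phi_k)'$ and using dominated convergence, we get $\phi_k(\theta)\to e^{-\theta^2/2}$. This is the required limit for the density $\chi$. General densities follow by approximation in $L^1$. \qed

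\subsection*{Proof of Proposition~\ref{prop:sharp}}

Let $J(s)$ be the mean of $e^{\ii\omega\cdot s}$ over the unit sphere. We use the stationary phase formula \cite[Section~7.7]{Hormander}. For smooth $\varphi$, as $R\to\infty$ and uniformly in unit vectors $e$,
\begin{equation}\label{eq:phase}
\int_{|\omega|=1}\varphi(\omega)e^{\ii R\,e\cdot\omega}d\omega=c_dR^{-\kappa}\sum_\pm\varphi(\pm e)e^{\pm\ii(R-\pi\kappa/2)}+O(R^{-\kappa-1}),\qquad c_d>0 .
\end{equation}
In particular, $J$ and its derivatives are $O((1+|s|)^{-\kappa})$.

Let $\xi_k$ be independent centered Gaussian fields with covariances $J(2^k(s-t))$, and put $\xi=\sum_{k\ge1}2^{-k}\xi_k$. The law of $\xi$ is invariant under motions, and $\psi_{k-1}*\xi=2^{-k}\xi_k$. For a ball $B$, the variable $\int_B\xi_k^2$ has mean $|B|$ and variance $O(4^{-\kappa k})$, so it tends to $|B|$ almost surely. Hence $\xi$ almost surely has smoothness $1$ everywhere.

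(1) Take $f_1=\xi$ and $f_2(s)=\sum_{k\ge1}2^{-k(1+\beta-\kappa)}J(2^ks)$. By \eqref{eq:phase}, the norm of $2^{\kappa k}J(2^k\cdot)$ on any ball has a positive limit. So $f_2$ has smoothness $1+\beta$ everywhere, and all mixtures are non-degenerate. Suppose that $W$ fails for no sources with these exponents. By Fubini's theorem there are fixed motions for which $W$ succeeds almost surely both for $A=I$ and for $A'=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$.

The field $z_1$ has the law of $\xi$. Adding $z_2$ shifts its component $\xi_k$ by $2^{-k(\beta-\kappa)}J(2^k(\cdot-g_2^{-1}0))$, whose norm in the reproducing kernel space of $\xi_k$ is $2^{-k(\beta-\kappa)}$. These norms are square summable. By the Cameron--Martin theorem, the laws of $z$ and $A'z$ are equivalent. So for some $x$, both $W(x)$ and $W(x)A'$ are monomial, which is impossible.

(2) Let $f_1,f_2$ be independent copies $\xi,\xi'$. As above, $\int_B\xi_k\xi_k'\to0$ almost surely, so mixtures are almost surely non-degenerate. If $A'$ is the rotation by $\pi/4$, then $z$ and $A'z$ have the same law for all motions. The same contradiction follows. \qed

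\subsection*{Proof of Theorem~\ref{thm:rate}}

(1) Under either option in (Sources), the second moment kernel of $y_j$ is dominated, in the positive semi-definite order, by $L\int J(|\omega|(s-t))\,d\mu_j(\omega)$. For the second option, bound the density of $g_j$ by $L$ and apply Plancherel's theorem.

Consider the kernel $\sigma_j(s)\sigma_j(t)J(R(\Phi_j(s)-\Phi_j(t)))$. It is bounded by $C(1+R|s-t|)^{-\kappa}$. Its derivatives of order $m$ in each variable obey the same bound with an extra factor $(1+R)^{2m}$. Apply $\ell_r$ in $s$ and $\ell_{r'}$ in $t$. By Taylor's formula, treating the case $|s_r-s_{r'}|<4Lh$ separately, the result is bounded in modulus by
\[
C\min\{1,(1+R)h\}^{2m-\kappa}\,(1+|s_r-s_{r'}|/h)^{-\kappa}.
\]
Since $2m-\kappa>2\nu_j$, a dyadic decomposition shows that the first factor has $\mu_j$-integral at most $Ch^{2\nu_j}$. By the separation of the locations, $\sum_{r'}(1+|s_r-s_{r'}|/h)^{-2\kappa}\le C/h$. The Frobenius norm is monotone on positive semi-definite matrices, so the second moment matrix $\Sigma_j$ of $(h^{-\nu_j}\ell_r(z_j))_r$ satisfies
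\begin{equation}\label{eq:frob}
\|\Sigma_j\|_F^2\le Cn/h=Cn^2h^{2\kappa}.
\end{equation}
For $i\ne j$, independence shows that the average of $h^{-\nu_i-\nu_j}\ell_r(z_i)\ell_r(z_j)$ over a sub-domain has second moment at most $Cn^{-2}\|\Sigma_i\|_F\|\Sigma_j\|_F$. Hence the largest modulus $\delta$ of these averages satisfies $\E\delta^2\le Ch^{2\kappa}$.

It remains to show that $\MDI(\hat WAH_n)\le C\delta$ on $\mathcal E$, and we may assume that $\delta$ is small. By affine equivariance we can work with the sources $h^{-\nu_j}a_j^{-1/2}z_j$ and trivial mixing. Then $\hat M=I+O(\delta)$, and the whitened matrices are $\Delta_l+O(\delta)$ with $\Delta_l=\diag(a_{lj}/a_j)$. The matrix $U$ minimizes the sum of their squared off-diagonal entries after rotation. Comparison with $I$ gives $U\Delta_lU^\top=\Delta_l'+O(\delta)$ with $\Delta_l'$ diagonal, so
\[
U_{ij}\bigl((\Delta_l)_{jj}-(\Delta_l')_{ii}\bigr)=O(\delta).
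\]
Apply this to the largest entry of row $i$ and to any other entry of that row. The gap condition shows that all the other entries are $O(\delta)$. So $U$ is within $O(\delta)$ of a signed permutation matrix. The claim follows because $1/L\le a_j\le L$.

(2) Write $\nu=\nu_1$, and take $\sigma_j=1$ and $\Phi_j(s)=s$. Let $B$ and $\dom_1$ be the balls of radii $\rho$ and $\rho/4$ around the center of the cube, where $\rho$ is a small constant, and let $\dom_2=\dom\setminus\dom_1$. Let $g_1,g_2$ be uniform among the motions that move the center by at most $\rho/4$.

Let $e_s$ be vectors in a real Hilbert space with $\langle e_s,e_t\rangle=J((s-t)/h)$, and put
\[
T=h^{-2\kappa}\int_Be_y\otimes e_y\,dy .
\]
Then $\tr T=h^{-2\kappa}|B|$, and the operator norm of $T$ is bounded by the first part of Lemma~\ref{lem:trace}. Let $\zeta_1,\zeta_2$ be independent centered Gaussian fields with covariances $\langle e_s,(I+T)e_t\rangle$ and $\langle e_s,e_t\rangle$. As a prior take $f_j=h^\nu\chi\zeta_j$, where $\chi\in C_c^\infty$ equals one on every possible $g_j\dom$. Both covariances are dominated by $CJ((s-t)/h)$, so $\E\|f_j\|_{H^\nu}^2\le C$. For large $L$, the functions $f_j$ thus satisfy (Sources) with probability at least $0.95$.

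Next we check the event $\mathcal E$. Given the motions, $h^{-\nu}z$ has the law of $(\zeta_1,\zeta_2)$ with $B$ replaced by $g_1^{-1}B$. Apart from a vanishing fraction of boundary locations, the contrasts of its two components have variances $c_0+b_r$ and $c_0$, where $c_0>0$ is constant and
\[
b_r=h^{-2\kappa}\int_{g_1^{-1}B}\tilde J((s_r-y)/h)^2\,dy\le C .
\]
Here $\tilde J$ is the $m$-th unit difference of $J$ along the first axis. By \eqref{eq:phase} with $\varphi(\omega)=(e^{\ii\omega_1}-1)^m$, we have $|\tilde J(s)|\le C(1+|s|)^{-\kappa}$ and $\int_{|s|<R}\tilde J^2\ge cR$ for large $R$. For $s_r\in\dom_1$, the set $g_1^{-1}B$ contains the ball of radius $\rho/2$ around $s_r$, so $b_r\ge c\rho/2$ for large $n$. The average of all the $b_r$ is at most $C\rho^d$. Fix $\rho$ so small that $C\rho^d\le c\rho/4$. By Gaussianity and the computation leading to \eqref{eq:frob}, with $R=1/h$, the conditional variances of the $a_{lj}$ are $O(h^{2\kappa})$. Hence, for large $L$ and $n$, (Sources) and $\mathcal E$ hold together with probability at least $0.9$.

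Finally, compare $A_0=I$ with the rotation $A_1$ by a small angle $\theta$. Given the motions, expand both fields in an eigenbasis of $T$, now defined with $g_1^{-1}B$, and let $t_l$ be the eigenvalues. The pairs of coefficients are independent with laws $N(0,\diag(1+t_l,1))$. So the Kullback--Leibler divergence between the two laws of the data is at most
\[
\frac{\sin^2\theta}2\sum_l\frac{t_l^2}{1+t_l}\le\frac{\theta^2}2\,h^{-2\kappa}|B| .
\]
Take $\theta=c_1h^\kappa$ with $c_1$ small. By Pinsker's inequality the total variation distance is at most $0.2$, also after averaging over the motions.

If $\MDI(G)<\sin(\theta/2)$, each row of $G$ makes an angle less than $\theta/2$ with a coordinate axis. This cannot hold for both $\tilde WA_0$ and $\tilde WA_1$. So for one of the two matrices, $\MDI(\tilde WA)\ge\sin(\theta/2)$ with probability at least $0.4$. With probability at least $0.3$, (Sources) and $\mathcal E$ hold as well. Conditioning on $(f_1,f_2)$ yields deterministic functions satisfying (Sources) for which
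\[
\E\bigl[\MDI(\tilde WA)^2\,1_{\mathcal E}\bigr]\ge0.3\sin^2(\theta/2)\ge cn^{-(d-1)/d}.
\]
This completes the proof. \qed

\end{document}
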